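# Zero-Sum Networks of Influence Diagrams: A Dichotomy for Agents' Conflicting Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which belief structures preserve the tractability of zero-sum games. We study Networks of Influence Diagrams (NIDs) in which two agents play one commonly known zero-sum game and disagree only about which mental model the other is using. A belief structure is *balanced* if, after indistinguishable mental models are merged, every cycle of beliefs has the same probability in both directions. On a balanced structure, an equilibrium can be found in polynomial time. On every other fixed structure, however small the imbalance, the problem is PPAD-complete, and zero-sum matrix games can reproduce the symmetric equilibria of any symmetric two-player game exactly. Two mental models per agent, together with automata, are enough for hardness. Balance is also the exact condition under which all common-interest games have pure equilibria.

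## 1. Introduction

Zero-sum games have a special place in the design of autonomous agents. Their equilibria form a convex set and can be found by linear programming, whereas solving a general two-player game is PPAD-complete (Chen, Deng, & Teng, 2009). These advantages survive private information, provided that the agents' beliefs come from a common prior.

Agents who model their opponents seldom have such a prior. Each may suspect the other of following a fixed rule, or of trying to exploit one. Gal and Pfeffer (2008) introduced Networks of Influence Diagrams to describe this reasoning. A NID is a graph whose nodes, called *blocks*, are mental models, each given by a multi-agent influence diagram (MAID). Its *Mod nodes* state which block an agent believes to govern each decision. These beliefs may conflict and may form cycles.

The two main illustrations of that language, a baseball game and rock-paper-scissors, are both zero-sum. In the basic baseball NID and in the rock-paper-scissors NID, the payoffs are not even in dispute. Yet the proposed solution method treats these networks as general games. This raises a question: **for which networks of beliefs does it help to know that the game is zero-sum?**

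We answer it for every two-agent network in which each agent makes one simultaneous decision. The network is fixed and the game is the input. A condition on the cycles of the network separates the cases solvable by linear programming from the PPAD-complete ones, and there are no other cases. The main contribution is the negative side, which must hold in every unbalanced network without altering a single belief.

The paper is organized as follows. Section 2 defines zero-sum NIDs and balance. Section 3 states the results. Section 4 applies them to conflicting beliefs, opponent modeling and self-modeling. Section 5 compares them with earlier work, and Section 6 concludes. Proofs appear in the Appendix.

## 2. Zero-Sum NIDs

We separate a NID into the game that is played and the beliefs about who is playing it.

### 2.1 Duels and Frames

**Definition 2.1.** A *duel* is a MAID in which Alice and Bob privately observe independent chance nodes $o$ and $o'$, and then simultaneously choose actions $a$ and $b$. Alice receives
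$$u(a,b)+u_A(o,a)+u_B(o',b),$$
and Bob receives the negative. All tables are explicit and rational, and every observation has positive probability. A *matrix game* is a duel without chance nodes.

A strategy maps observations to distributions over actions. We write $g(x,y)$ for Alice's expected utility, which is bilinear in the strategies $x$ and $y$.

**Definition 2.2.** A *frame* is a finite set $V$ of *minds*. Each mind belongs to Alice or to Bob, and is either a *reasoner* or an *automaton*. A reasoner $v$ has a rational distribution $P(v,\cdot)$ over the minds of the other agent. For an automaton we set $P(v,\cdot)=0$. An *instance* over the frame consists of a duel and a rational strategy $\sigma_v$ for each automaton $v$.

An *equilibrium* assigns strategies to the reasoners so that
$$\sigma_v\in\operatorname*{argmax}_x\sum_w P(v,w)\,g(x,\sigma_w)\quad\text{or}\quad \sigma_v\in\operatorname*{argmin}_y\sum_w P(v,w)\,g(\sigma_w,y), \tag{1}$$
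according to whether $v$ belongs to Alice or to Bob.

To see the connection with NIDs, take a NID whose blocks are copies of one duel, except that some decisions are replaced by chance nodes with fixed strategies. Suppose that Mod nodes have no parents and, until Section 4.3, that no agent models itself as using another block. The minds are the (agent, block) pairs, and $P$ lists the distributions of the Mod nodes. Equation 1 is then the NID equilibrium condition.¹ Every frame arises in this way, up to additional minds in which nobody believes.

---
1. In the conversion to a MAID, each agent is paid by its own copies of its utility nodes, and each block has its own chance nodes. Alice's copy of $u_B$ may therefore combine an observation from one block with an action from another. This term does not depend on her decision, so it does not affect Equation 1. The same holds for Bob.
---

### 2.2 Balance

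Different minds may hold the same beliefs at every order. Let $\sim_0$ group the reasoners by agent and leave each automaton alone. Let $v\sim_{j+1}w$ if $v=w$, or if $v$ and $w$ are reasoners of the same agent that give equal probability to each class of $\sim_j$. Each relation refines the previous one, so $\sim_h$ equals $\sim_{h+1}$ for some $h\le |V|$.

**Definition 2.3.** A *class* is an equivalence class of $\sim_h$. Distinct minds in one class are *twins*. An equilibrium is *lumped* if twins use the same strategy.

For classes $c$ and $d$, let $P(c,d)$ be the probability that any member of $c$ gives to $d$. A *cycle* is a sequence of distinct classes $c_t$, $t\in\mathbb Z_k$, with $P(c_t,c_{t-1})>0$ for all $t$.

**Definition 2.4.** A frame is *balanced* if every cycle satisfies
$$\prod_t P(c_t,c_{t-1})=\prod_t P(c_t,c_{t+1}). \tag{2}$$

Equivalently, each strongly connected component of classes has positive weights $\pi$ with $\pi(c)P(c,d)=\pi(d)P(d,c)$. This can be tested in polynomial time (Section 7.1). Balance is weaker than having a common prior: it ignores differences between twins, and it places no restriction on beliefs that lead out of a component.

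## 3. The Dichotomy

**Theorem 3.1.** *Fix a frame.*

1. *If it is balanced, an exact lumped equilibrium of any instance can be computed in polynomial time. This remains true when the balanced frame is part of the input.*
2. *If it is not balanced, computing an equilibrium of a given instance is PPAD-complete.*

Unbalanced frames also simulate general games exactly. For an $n\times n$ matrix $M$, let
$$\operatorname{Sym}(M)=\{y\in\Delta_n:\ \operatorname{supp}y\subseteq\operatorname*{argmax}_i\,(My)_i\}$$
be the set of symmetric equilibria of the game $(M,M^\top)$. Every bimatrix game reduces to this form by symmetrization (Gale, Kuhn, & Tucker, 1950), so finding a point of $\operatorname{Sym}(M)$ is PPAD-hard (Chen et al., 2009).

**Theorem 3.2.** *Every unbalanced frame has a class $c$ with the following property. From any rational $n\times n$ matrix $M$ one can construct, in polynomial time, an instance whose duel is a matrix game. Its actions are pairs $(\ell,i)$, where $\ell$ ranges over a fixed finite set and $i\in[n]$. The distributions of $i$ played by $c$ in lumped equilibria are exactly the points of $\operatorname{Sym}(M)$.*

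**Corollary 3.3.** *On any fixed unbalanced frame, computing a lumped equilibrium of a matrix game is PPAD-complete. A frame is balanced if and only if every instance has a connected set of lumped equilibria.*

In a frame without twins, all equilibria are lumped. When there are twins, they can play differently and so create additional equilibria, which might be easier to find. Theorem 3.1 rules this out for duels, and needs a separate reduction to do so.

The same condition governs agents whose interests coincide. A *common-interest instance* is a matrix instance in which Bob also maximizes $g$.

**Theorem 3.4.** *A frame is balanced if and only if every common-interest instance has an equilibrium in which all reasoners use pure strategies.*

The negative results rest on three steps. First, wagers on the opponent's reports make every mind announce its class, so that a single game can treat different classes differently. Second, in a zero-sum game any incentive offered to the opponent acts back on oneself, but around an unbalanced cycle this reaction returns weakened. It can then be cancelled or overpowered. Third, long chains of threshold decisions force twins to agree.

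## 4. Examples

In this section, $\delta$ is a fixed rational number.

### 4.1 Conflicting Beliefs

The basic baseball NID of Gal and Pfeffer has one reasoner per agent, and automata that follow expert advice. Its only cycle has length two, so its frame is balanced for all choices of probabilities. One more block changes this.

**Example 4.1.** Alice has reasoners $a_1,a_2$, Bob has reasoners $b_1,b_2$, and each has one automaton. Their beliefs are shown in Table 1.

| Mind | Opponent's first reasoner | Opponent's second reasoner | Opponent's automaton |
|---|---|---|---|
| $a_1$ | $1/2$ | $1/2$ | $0$ |
| $a_2$ | $1/4$ | $1/4$ | $1/2$ |
| $b_1$ | $1/2+\delta$ | $1/2-\delta$ | $0$ |
| $b_2$ | $1/4$ | $1/4$ | $1/2$ |

Table 1: Beliefs in Example 4.1

There are no twins. The two directions of the four-cycle have probabilities $(1/2\pm\delta)/32$. Zero-sum matrix games are therefore solvable in polynomial time when $\delta=0$, and PPAD-complete for every other value of $\delta$.

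### 4.2 Opponent Modeling

The rock-paper-scissors NID is built on a chain of guesses. Bob's mind $B_1$ believes that Alice is an automaton. Then $A_1$ believes in $B_1$, $B_2$ believes in $A_1$, and $A_2$ believes in $B_2$.

**Example 4.2.** Let $B_1$ give probability $\delta$ to $A_2$ and $1-\delta$ to the automaton, and use this frame for arbitrary zero-sum games.

- When $\delta=0$ there is no cycle, and the problem is easy.
- When $0<\delta<1$ there are no twins and the four-cycle runs in one direction only. The problem is PPAD-complete, even for matrix games.
- When $\delta=1$ the one-way cycle of minds remains, but each agent's reasoners are twins. The frame is balanced, and the problem is easy again.

### 4.3 Self-Modeling

A NID may say that an agent acts on a different block from the one in which it deliberates. Let $T(w,w')$ be the probability that mind $w$ actually plays the strategy computed by $w'$. We judge each best response within its own block, as in Gal and Pfeffer's example of motivational bias. The best responses then satisfy Equation 1 with $PT$ in place of $P$, so our theorems classify these NIDs as well.

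**Example 4.3.** Let $b_1$ be certain of $a_1$. Let $a_1$ split her belief evenly between $b_1$ and $b_2$, let $b_2$ split his between $a_1$ and $a_2$, and let $a_2$ split hers between $b_2$ and an automaton. The reasoners form a path, so the frame is balanced.

Now let $a_1$ act as $a_2$ with probability $\delta\in(0,1)$. The new frame has no twins. It contains the cycle $b_1\to a_2\to b_2\to a_1\to b_1$, whose reverse has probability zero. An arbitrarily rare lapse by one agent thus makes the problem PPAD-complete.

## 5. Relationship with Earlier Results

The positive half of Theorem 3.1 combines known tools. Zero-sum games with a common prior are linear programs (Ponssard & Sorin, 1980), as are networks of zero-sum games (Daskalakis & Papadimitriou, 2009). Koller and Milch (2001) solve MAIDs one strongly connected component at a time. Equation 2 is Kolmogorov's criterion for reversibility, whose connection with common priors appears in Rodrigues-Neto (2009) and Hellman and Samet (2012). Merging twins is probabilistic bisimulation (Larsen & Skou, 1991). The positive half of Theorem 3.4 is the usual argument for Bayesian potential games, which is known to depend on a common prior (van Heumen, Peleg, Tijs, & Borm, 1996).

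Aumann (1974) observed that, with subjective probabilities, both players of a zero-sum game can expect to gain. Morris (1994) and Samet (1998) characterized common priors by the absence of mutually attractive bets. These results concern what agents expect to earn, rather than the difficulty of finding equilibria. Foxabbott, Subramani, and Ward (2025) study MAIDs without a common prior, proving that equilibria exist and solving finite-depth hierarchies recursively.

The closest hardness result is due to Cai and Daskalakis (2011), who show that polymatrix games with strictly competitive edges are PPAD-complete. Their reduction chooses the network, and the discrepancy between the players' stakes on each edge. Here the network is fixed and arbitrary, the discrepancy is prescribed and may be tiny, and all minds play the same exactly zero-sum game. Case 1 in the proof of Theorem 3.2 adapts their idea of copying a strategy and splitting a general game between the copies. Case 2 uses imitation games (McLennan & Tourky, 2010).

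Eliciting beliefs order by order with scoring rules is also an established technique (Dekel, Fudenberg, & Morris, 2006; for zero-sum games, Gossner & Mertens, 2001). Our treatment of twins reduces from Pure-Circuit (Deligkas, Fearnley, Hollender, & Melissourgos, 2022), and averages over many thresholds in the manner of Daskalakis, Goldberg, and Papadimitriou (2009).

## 6. Conclusion

Whether a zero-sum NID is easier to solve than a general game is decided by one condition on its Mod nodes. The same condition decides whether lumped equilibria always form a connected set, and whether common interests guarantee a pure equilibrium. A designer who learns the Mod probabilities from data can keep the model tractable by imposing balance as a constraint.

The classification covers two agents with one simultaneous decision each. Within this setting one refinement remains open. For frames with twins, our hardness proof for arbitrary equilibria uses private observations, and for matrix games we prove hardness only for lumped equilibria. Sequential games, in which different decisions may be attributed to different blocks, are a natural next case.

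## 7. Appendix A

### 7.1 Balanced Frames

**Theorem 3.1, part 1.** *Lumped equilibria over balanced frames can be computed in polynomial time.*

*Proof.* Compute the classes by refinement, and draw an edge $c\to d$ when $P(c,d)>0$. Let $\Gamma$ be a strongly connected component of reasoners. Every edge in $\Gamma$ lies on a cycle, so by Equation 2 its reverse is also an edge. Choose positive $\pi$ so that $\pi(c)P(c,d)=\pi(d)P(d,c)$ along a spanning tree. Equation 2, applied to the cycle that each other edge closes in the tree, extends this identity to all of $\Gamma$. Conversely, the identity implies Equation 2, so this procedure also tests balance.

Process each component after all those to which it points. Let $\Gamma_A$ and $\Gamma_B$ be the classes of Alice and Bob in $\Gamma$, and define
$$
\begin{aligned}
\Phi(x,y)={}&\sum_{c\in\Gamma_A,\,d\in\Gamma_B}\pi(c)P(c,d)\,g(x_c,y_d)\\
&+\sum_{c\in\Gamma_A,\,d\notin\Gamma}\pi(c)P(c,d)\,g(x_c,\sigma_d)
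+\sum_{d\in\Gamma_B,\,c\notin\Gamma}\pi(d)P(d,c)\,g(\sigma_c,y_d).
\end{aligned} \tag{3}
$$
The terms containing the strategy of a class $c\in\Gamma$ sum to $\pi(c)$ times its objective in Equation 1. No term contains two classes of one agent. Hence the lumped solutions of Equation 1 on $\Gamma$ are the saddle points of $\Phi$. By the minimax theorem they form a nonempty convex set.

It remains to bound the size of the numbers. Write $\Phi=x^\top Qy+p^\top x+q^\top y$, with constraints $Ex=\mathbf 1$, $E'y=\mathbf 1$ and $x,y\ge0$. Alice's optimal strategies are given by
$$\max\ p^\top x+\mathbf 1^\top\xi\quad\text{subject to}\quad E'^\top\xi-Q^\top x\le q,\quad Ex=\mathbf 1,\quad x\ge 0,$$
and Bob's program is analogous. Earlier strategies enter only through $p$ and $q$, and do so linearly. Take vertex solutions. By Cramer's rule, each component multiplies the common denominator of the strategies found so far by an integer whose length is polynomial in the original input. All numbers therefore have polynomial length. $\square$

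### 7.2 Playing a Game on a Cycle

From now on, fix an unbalanced frame and a cycle that violates Equation 2. Put $p_t=P(c_t,c_{t-1})$ and $q_t=P(c_t,c_{t+1})$. After reversing the cycle if necessary,
$$p_t>0\ \text{ for all } t,\qquad r:=\prod_t q_t/p_t<1 .$$
The length $k$ is even and at least 4. If some $q_t$ is zero, rotate the indices so that $q_0=0$.

Let $U=\bigcup_t c_t$. For $v\in c_t$, let $\mu_v$ and $\nu_v$ be $P(v,\cdot)$ conditioned on $c_{t-1}$ and on $c_{t+1}$, respectively. If $q_t=0$, then $\nu_v$ is an arbitrary distribution on $c_{t+1}$.

Call numbers $\rho_t$ *admissible* if $\rho_t=\kappa_{t+1}q_t/(\kappa_tp_t)$ for some positive rationals $\kappa_t$. When $r>0$, any positive rationals with product $r$ are admissible.

A *ring game* consists of admissible $\rho_t$, a finite set $\Omega$ of *moves*, and functions $H_t:\Omega^2\to\mathbb Q$. Each mind in $U$ chooses a distribution over moves. The payoff of move $\alpha$ to $v\in c_t$ is
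$$R_v(\alpha)=\mathbb E_{\mu_v}H_t(\alpha,\alpha')-\rho_t\,\mathbb E_{\nu_v}H_{t+1}(\alpha',\alpha), \tag{4}$$
where $\alpha'$ is the move of a mind drawn from the indicated distribution. In a *ring equilibrium*, every mind uses only moves that maximize its payoff.

**Lemma 7.1.** *From a ring game one can construct the following in polynomial time.*

1. *A matrix instance whose actions are pairs (label, move), with labels depending only on the frame. The move distributions of $U$ in its equilibria are exactly the ring equilibria. The same holds for lumped equilibria on both sides.*
2. *If $\Omega=N\times\{\pm1\}$, an instance in whose equilibria every $v\in U$ plays a uniformly distributed $i\in N$ and, given $i$, uses only bits that maximize $R_v(i,\cdot)$.*

*Proof.* A label is a tuple $(\ell_0,\dots,\ell_h)$, where $\ell_j$ is a $\sim_j$-class of the agent's own minds. The entry $\ell_j$ is *true* for $v$ if $v\in\ell_j$. Each automaton plays its true label and a fixed move.

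An agent's score $S_j$ is $-1$ if $\ell_j$ is an automaton. Otherwise $S_0=0$, and for $j\ge1$,
$$S_j=2P(\ell_j,\ell'_{j-1})-\sum_d P(\ell_j,d)^2 .$$
Here $\ell'$ is the opponent's label and $d$ ranges over the $\sim_{j-1}$-classes. These probabilities are well defined by the definition of $\sim_j$. All scores lie in $[-1,1]$.

Suppose that all minds give true entries at level $j-1$. A reasoner $v$ who names a class $\ell_j$ of reasoners then has expected score
$$\|P(v,\cdot)\|^2-\|P(v,\cdot)-P(\ell_j,\cdot)\|^2,$$
with vectors indexed by the $\sim_{j-1}$-classes. So the true entry is the unique best entry, as it also is at level 0. Let $\gamma\in(0,1]$ be a rational lower bound on its advantage, over all reasoners and levels. Put $\lambda=\gamma/3$.

Next define a payment $f$ from Bob to Alice. If one agent has last entry $c_t$ and move $\alpha$, and the other has last entry $c_{t-1}$ and move $\alpha'$, the second pays the first $\kappa_tH_t(\alpha,\alpha')$. Otherwise $f=0$. This is unambiguous because $k\ge4$. Scale all $\kappa_t$ by a common factor so that $|f|\le1$, and let
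$$u=\sum_{j=0}^h\lambda^j\,(S_j^{\text{Alice}}-S_j^{\text{Bob}})+\lambda^{h+1}f. \tag{5}$$

An agent's level-$j$ entry occurs only in its own score $S_j$ and in one term of weight $\lambda^{j+1}$. Suppose $j=0$, or all entries at level $j-1$ are true. Correcting a false level-$j$ entry, with the rest of the action unchanged, then gains at least $\gamma\lambda^j-2\lambda^{j+1}>0$. By induction, all labels are true in every equilibrium. The same bound shows that every best response to true labels has a true label.

With true labels, the payoff of a move $\alpha$ to $v\in c_t$ is a constant plus $\lambda^{h+1}\kappa_tp_tR_v(\alpha)$. Reasoners outside $U$ are indifferent among moves, and twins have the same true label. This proves part 1.

For part 2, let each agent observe a uniform element of $N$, and pay 3 to the opponent if its move names a different element. A change of move alters $u$ by at most 2, so every reasoner names its observation. The preceding argument now applies conditionally on each observation. $\square$

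### 7.3 Exact Simulation

**Lemma 7.2.** *Let $R=\Lambda x+e$, where $x\in\Delta_n$ and $\|e\|_\infty<\Lambda/(4n)$.*

1. *Every maximizing coordinate of $R$ lies in $\operatorname{supp}x$.*
2. *Let $S\subseteq[n]$ be nonempty, and let $\bar e$ be the mean of $e$ on $S$. Setting $x(i)=1/|S|-(e(i)-\bar e)/\Lambda$ on $S$, and $x(i)=0$ elsewhere, gives a distribution for which the maximizers of $R$ are exactly $S$.*

*Proof.* Some coordinate of $x$ is at least $1/n$, and there $R$ exceeds $3\Lambda/(4n)$. Outside the support, $R$ is below $\Lambda/(4n)$. In part 2, the entries on $S$ are positive, sum to one, and make $R$ constant on $S$. Now apply part 1. $\square$

**Theorem 3.2.** *Over an unbalanced frame, lumped equilibria of matrix games reproduce $\operatorname{Sym}(M)$ exactly.*

*Proof.* By Lemma 7.1, it suffices to give a ring game with $\Omega=[n]$. Regard each $H_t$ as a matrix. If the classes play $x_0,\dots,x_{k-1}$, then $c_t$ has payoff vector
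$$R_t=H_tx_{t-1}+e_t,\qquad e_t=-\rho_tH_{t+1}^\top x_{t+1}.$$
The designated class is $c_{k-1}$, and we write $y=x_{k-1}$.

*Case 1: $r>0$.* Take $\rho_0=r$ and all other $\rho_t=1$. Put $D=-(M+I)/(1-r)$ and $C=-I-D$, so that
$$C+D=-I,\qquad C+rD=M.$$
Set $H_0=C$ and $H_{k-1}=-D^\top$. For odd $t\le k-3$, set $H_t=H_{t+1}=\Lambda_tI$. Choose $\Lambda_{k-3},\dots,\Lambda_1$ in this order, with $\Lambda_t$ greater than $4n$ times the largest absolute entry of $H_{t+2}$. Lemma 7.2 then applies to $R_2,R_4,\dots,R_{k-2}$. We have
$$R_t=\Lambda_t(x_{t-1}-x_{t+1})\ \text{ for odd }t\le k-3,\qquad R_{k-1}=-D^\top x_{k-2}-C^\top x_0 .$$
Also $R_0=Cy-r\Lambda_1x_1$, and $R_2+R_4+\dots+R_{k-2}$ telescopes to $\Lambda_1x_1+Dy$. Hence
$$R_0+r\,(R_2+R_4+\dots+R_{k-2})=My. \tag{6}$$

Consider a lumped ring equilibrium, and suppose $x_t\ne x_{t-2}$ for some even $t$ with $2\le t\le k-2$. Lemma 7.2 and the form of $R_{t-1}$ give
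$$\operatorname{supp}x_t\subseteq\operatorname{supp}x_{t-1}\subseteq\{i: x_t(i)<x_{t-2}(i)\}.$$
Summing over $\operatorname{supp}x_t$ yields $1<1$. So all even classes play the same distribution $x$. Then $R_{k-1}=x$, which gives $\operatorname{supp}y\subseteq\operatorname{supp}x$. Each element of $\operatorname{supp}x$ maximizes every vector on the left of Equation 6, and therefore maximizes $My$. Thus $y\in\operatorname{Sym}(M)$.

Conversely, let $y\in\operatorname{Sym}(M)$. Let all even classes play the uniform distribution $x$ on $\operatorname{supp}y$. Using Lemma 7.2 with $S=[n]$, choose $x_{k-3},\dots,x_3,x_1$ in this order so that $R_{k-2},\dots,R_4,R_2$ are constant vectors. The classes $c_1,\dots,c_{k-2}$ are then indifferent among all moves. By Equation 6, $R_0$ differs from $My$ by a constant vector, so $c_0$ plays a best response. So does $c_{k-1}$, because $R_{k-1}=x$.

*Case 2: $r=0$.* Take any admissible $\rho_t$. Since $q_0=0$, we have $\rho_0=0$. Set $H_0=M$, and $H_t=\Lambda_tI$ for $1\le t\le k-1$. Choose $\Lambda_{k-1},\dots,\Lambda_1$ in this order, with $\Lambda_t$ greater than $4n\rho_t$ times the largest absolute entry of $H_{t+1}$. Then $R_0=My$, and Lemma 7.2 applies to every other $R_t$. In a lumped ring equilibrium,
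$$\operatorname{supp}y\subseteq\operatorname{supp}x_{k-2}\subseteq\dots\subseteq\operatorname{supp}x_0\subseteq\operatorname{argmax}My .$$

Conversely, fix $y\in\operatorname{Sym}(M)$ and let $S=\operatorname{supp}y$. A tuple $(x_0,\dots,x_{k-2})\in\Delta(S)^{k-1}$ determines $e_1,\dots,e_{k-1}$. Map it to the tuple of distributions that part 2 of Lemma 7.2 prescribes for these vectors. This map is continuous, so it has a fixed point by Brouwer's theorem. At that point, $S$ is the set of best moves for each of $c_1,\dots,c_{k-1}$, and $S\subseteq\operatorname{argmax}R_0$. It is therefore a ring equilibrium.

Since $k$ is fixed, all numbers in both cases can be chosen with polynomial length. $\square$

*Proof of Corollary 3.3.* Every instance is a polymatrix game with one player for each pair of a reasoner and an observation. Using classes in place of reasoners gives the lumped equilibria. Computing an exact equilibrium of a polymatrix game is in PPAD (see Filos-Ratsikas, Hansen, Høgh, & Hollender, 2024). Hardness follows from Theorem 3.2.

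For the $2\times2$ identity matrix, $\operatorname{Sym}(I)$ has three points. So every unbalanced frame has an instance whose lumped equilibria map continuously onto a disconnected set.

For a balanced frame, let $\mathcal E_j$ be the compact set of lumped solutions on the first $j$ components in the order of Section 7.1. The projection $\mathcal E_{j+1}\to\mathcal E_j$ is onto and has convex fibers. A partition of $\mathcal E_{j+1}$ into two nonempty closed sets would split no fiber, and so would project to such a partition of $\mathcal E_j$. Since $\mathcal E_0$ is a point, every $\mathcal E_j$ is connected. $\square$

### 7.4 Hardness When Twins May Disagree

An instance of *Pure-Circuit* consists of variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
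- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**Theorem 3.1, part 2.** *Over any fixed unbalanced frame, computing an equilibrium is PPAD-complete.*

*Proof.* Membership was shown in the proof of Corollary 3.3. We reduce from Pure-Circuit.

*Step 1: Constants.* Choose admissible $\rho_t$ that are all at most some rational $\rho\in(0,1)$. If $r>0$, this is possible because $r<1$. If $r=0$, let $\kappa_1,\kappa_2,\dots,\kappa_k=\kappa_0$ decrease sufficiently fast. Fix a rational $\tau>1$ with $\rho\tau<1$.

The distributions $\mu_v$ define a Markov chain on $U$ that moves from $c_t$ to $c_{t-1}$. Let $K$ be a closed communicating set of this chain, and put $m=|K|$. Its period $k'$ is a multiple of $k$. Number its cyclic subsets $K_\varphi$, $\varphi\in\mathbb Z_{k'}$, so that $K_\varphi\subseteq c_{\varphi\bmod k}$ and the chain moves from $K_\varphi$ to $K_{\varphi-1}$.

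There is a positive multiple $L$ of $k'$ such that every state of each $K_\varphi$ can reach every state of $K_\varphi$ in exactly $L$ steps. Let $\varepsilon$ be the least positive transition probability, and put $\eta=\min\{\varepsilon,1/(8m)\}$. All these constants depend only on the frame.

*Step 2: Units.* We build a set $N$ of $n$ *units*. Unit $i$ has a phase $\varphi(i)\in\mathbb Z_{k'}$, a nonempty set $I(i)$ of input units of phase $\varphi(i)-1$, a sign $s_i\in\{\pm1\}$, a threshold $\theta_i$, and a strength $W_i>0$. Its *load* is the total strength of the units that have $i$ as an input.

On $\Omega=N\times\{\pm1\}$, define
$$H_t\big((i,a),(j,b)\big)=a\,s_iW_i\left(\frac{n\,b\,\mathbf 1[j\in I(i)]}{|I(i)|}-\theta_i\right)$$
when $\varphi(i)\equiv t\pmod k$, and let $H_t$ be zero otherwise. Take any equilibrium of the instance given by part 2 of Lemma 7.1.

Let $z_i(v)$ be the expected bit of mind $v$ given $i$. For $v\in K_{\varphi(i)}$, define its *reading*
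$$\bar z_i(v)=\frac1{|I(i)|}\sum_{j\in I(i)}\sum_w\mu_v(w)\,z_j(w).$$
Every mind in $U$ names each unit with probability $1/n$. So by Equation 4, the coefficient of $a$ in $R_v(i,a)$ is
$$s_iW_i\,(\bar z_i(v)-\theta_i)+\zeta,\qquad\text{where } |\zeta|\le\rho\cdot\operatorname{load}(i). \tag{7}$$
Whenever this coefficient is nonzero, $z_i(v)$ equals its sign.

Call $i$ *pure* if $z_i(v)\in\{\pm1\}$ for all $v\in K_{\varphi(i)}$. Call it *settled at* $b\in\{\pm1\}$ if all these values equal $b$. We use two kinds of unit, whose behavior follows from Equation 7.

- A *test* has load at most $\eta W_i$. It satisfies $z_i(v)=s_i\operatorname{sign}(\bar z_i(v)-\theta_i)$ whenever $|\bar z_i(v)-\theta_i|\ge\eta$.
- An *amplifier* has one input, sign $+1$, threshold 0, and load at most $\tau W_i$. If its input is settled at $b$, so is the amplifier, because $\rho\tau<1$.

Signs below are $+1$ unless stated otherwise.

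*Step 3: Agreement.* A *flood* is a chain of $L$ single-input tests with threshold $-1+\varepsilon$. Suppose the input to such a test is pure. The reading of $v$ is $-1$ if the input is $-1$ throughout $\operatorname{supp}\mu_v$, and is at least $-1+2\varepsilon$ otherwise. So the test is pure, and its value at $v$ is the maximum of the input over $\operatorname{supp}\mu_v$. By the choice of $L$, the last unit of a flood with pure input $j$ is settled at the maximum of $z_j$ over $K_{\varphi(j)}$.

*Step 4: Gates.* Each variable is represented by a unit of phase 0. We decode it as 1 if the unit is settled at $+1$, as 0 if it is settled at $-1$, and as $\bot$ otherwise.

A NOR gate is one test on its two inputs, with sign $-1$ and threshold $-1/2$. If both inputs are settled at $-1$, every reading is $-1$, and the test is settled at $+1$. If either input is settled at $+1$, every reading is at least 0, and the test is settled at $-1$.

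A PURIFY gate has three stages:

1. Apply $4m$ tests to the input, with thresholds $-1+(2j-1)/(4m)$ for $j=1,\dots,4m$.
2. Follow each of these tests by a flood.
3. Add two output tests, with thresholds $-1/2$ and $1/2$. Both take the last units of all $4m$ floods as inputs.

If the input is settled at $b$, every unit of this gadget is settled at $b$.

For an arbitrary input, each mind's reading is within $\eta$ of at most one first-stage threshold. So at most $m$ first-stage tests fail to be pure, and at most $m$ floods fail to end in a settled unit. The third-stage readings of any two minds therefore differ by at most $2m/(4m)=1/2$.

Suppose the first output is not settled at $+1$. Then some third-stage reading is below $-1/2+\eta$, so all of them are below $\eta\le1/2-\eta$. The second output is thus settled at $-1$. Hence at least one output is always settled.

*Step 5: Strengths.* Let $J$ be the number of gates. Tests that read variables have strength $1/(4mJ)$. Each later test in a gadget has $\eta/2$ times the strength of its inputs.

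Follow each output test by a chain of amplifiers. The first has $\eta/2$ times the strength of that test. An amplifier of strength $W$ is followed by one of strength $\min\{1,\tau W\}$. Stop at an amplifier with strength 1 and phase 0, which takes $O(\log (J+1))$ steps. This last amplifier is the unit that represents the output variable.

Every test is an input to at most two units, so it meets its load bound. A variable's unit is an input to at most $4mJ$ tests, so its load is at most 1. The other amplifiers meet their bounds by construction.

A settled output test passes its value to the variable's unit, so the decoded assignment satisfies every gate. The construction has polynomial size. $\square$

### 7.5 Common Interests

**Theorem 3.4.** *A frame is balanced if and only if every common-interest instance has an equilibrium that is pure for all reasoners.*

*Proof.* If the frame is balanced, process the components as in Section 7.1, and on each choose pure strategies that maximize $\Phi$. A profitable deviation by any class would increase $\Phi$, so the result is an equilibrium.

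Suppose the frame is unbalanced. In Equation 5, add the two agents' scores instead of subtracting them, and let both agents receive $\kappa_tH_t$. The proof of part 1 of Lemma 7.1 is unchanged, except that the minus sign in Equation 4 becomes a plus.

Use the constants and units of Section 7.4, but let a move be a vector $\alpha\in\{\pm1\}^N$, and put
$$H_t(\alpha,\alpha')=\sum_{i:\ \varphi(i)\equiv t\ (\mathrm{mod}\ k)}\alpha_i\,s_iW_i\Big(\frac1{|I(i)|}\sum_{j\in I(i)}\alpha'_j-\theta_i\Big).$$
With $z_i(v)$ the expectation of $\alpha_i$, the coefficient of $\alpha_i$ again satisfies Equation 7. So tests, amplifiers and floods behave as before.

Build a single loop. A unit $i_0$ of phase 0 feeds a flood, which feeds a test with sign $-1$ and threshold 0, which feeds a chain of amplifiers ending in $i_0$. Assign strengths as in Step 5 with $J=1$.

In a pure equilibrium, $i_0$ is pure. Let $b$ be its largest value on $K_0$. The end of the flood is settled at $b$, so the next test is settled at $-b$, and hence so is $i_0$. This contradicts the definition of $b$. $\square$
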